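# Optimal approachability algorithms for Φ-regret, with an application to deviations with few destinations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Φ-regret minimization, a Decision Maker chooses distributions over $d$ actions and is compared with what it would have earned by transforming its choices with a map from a family Φ. The usual approachability construction guarantees a regret of order $\sqrt{T\log|\Phi|}$. We determine the minimax regret for long horizons, up to a universal constant, for every family satisfying a connectivity condition (containing one constant map is enough). It is governed by the smallest range of a regularizer that is strongly convex for a certain local seminorm, and Follow the Regularized Leader (FTRL) attains it. We then show that it can be far smaller than the size of Φ suggests. One polynomial-time algorithm has regret $O(\sqrt{kT}\log d)$, for all $k$ at once, against every map that sends the actions it moves to at most $k$ destinations, however many actions it moves. The factor $\log d$ is optimal. For one destination, a family of more than $2^{d-1}$ maps, the minimax regret is $\Theta(\sqrt{T\log d})$, as for external regret.

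## 1. Introduction

Blackwell's approachability [4] is a standard source of algorithms for refinements of regret. Given a family Φ of maps from the action set to itself, the Decision Maker wants to ensure that no $\varphi\in\Phi$ would have improved its payoff by replacing each action $i$ with $\varphi(i)$. Constant maps give the external regret, maps that move a single action give the internal regret, and all maps together give the swap regret. In games, these criteria lead to coarse correlated and correlated equilibria [10, 15].

Kwon [18], extending [1], treats such problems by running FTRL on a generator of the polar of the target cone. The regularizer is required to be strongly convex for one fixed norm. For Φ-regret this gives the classical bound $O(\sqrt{T\log|\Phi|})$. Two questions remain: are algorithms of this kind optimal for a given Φ, and which feature of a deviation makes it costly to compete with?

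We show that FTRL is optimal for every connected family, provided that strong convexity is measured in a seminorm that varies with the current point. We then use this freedom to show that the Decision Maker need only pay for the *destinations* of a deviation. The choice of the actions sent there costs at most a logarithmic factor.

For instance, let the deviator choose an outside option $j$, and then decide for each recommended action whether to take that option instead. This criterion dominates both external and internal regret, and the bounds of order $\sqrt T$ known for it carry a factor $\sqrt d$. It turns out to be no harder than external regret.

### 1.1. Related work

The fixed-point approach to Φ-regret is developed in [5, 12, 13, 25]. Rakhlin, Sridharan and Tewari [22] give general upper bounds through sequential complexities. For swap regret, Dagan et al. [6] and Peng and Rubinstein [20] obtain average regret $\varepsilon$ in $(\log d)^{\tilde O(1/\varepsilon)}$ rounds. They also show that $\mathrm{poly}(\log d,1/\varepsilon)$ rounds do not suffice. Our lower bounds borrow their idea of exploring a tree while skipping subtrees at random.

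The closest upper bounds are those of Lu, Sun and Zhang [19], improved by Hait et al. [14] to $O(\sqrt{c_\varphi T\log d})$ for all $\varphi$ at once. Here $c_\varphi$ is the smaller of two numbers: the number of actions moved, and one plus the number of actions outside the largest fibre of $\varphi$. The number of destinations is at most $c_\varphi$. It equals $1$, with $c_\varphi\approx d/2$, when half of the actions are sent to one action and the others are fixed.

Dann et al. [7] show that the reduction from approachability to online linear optimization does not preserve optimal rates. For online linear optimization itself, near-optimal regularizers always exist [11, 24], by arguments that go back to Pisier [21]. Section 3 builds a regularizer from martingales in the same spirit; see also [9].

The duality between martingales and vector payoffs is classical in repeated games with incomplete information [8]. There, lower bounds of order $\sqrt T$ with game-dependent constants appear in [23]. The use of a logarithmic barrier to stabilize invariant measures comes from [2].

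### 1.2. Contributions

- For every finite connected family Φ, we characterize the minimax regret for large $T$ within a factor $80$, and show that FTRL attains it (Theorem 3.3). The lower bound uses an Environment against which all actions of the Decision Maker perform equally.
- We give an explicit algorithm with regret at most $12(2+\log d)\sqrt{kT}$ against every map with $k$ destinations, for all $k$ and every horizon (Theorem 4.4). The logarithmic factor cannot be improved.
- We show that the number of destinations determines the minimax regret, within a factor $O(\log d)$, for every family that is stable under relabeling and restriction. For a bounded number of destinations we obtain the exact order (Theorem 4.7).

### 1.3. Summary

Section 2 presents the model. Section 3 proves the optimality of FTRL. Section 4 treats deviations with few destinations. Appendix A gives a sharper algorithm for known $k$, and Appendix B contains the explicit lower bounds.

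### 1.4. Notation

Throughout, $d\ge2$, $[d]=\{1,\dots,d\}$, and $\Delta_d$ is the simplex. We write $\mathbf 1$ for the all-ones vector, $s^+=\max(s,0)$, and $\langle x,R\rangle=\sum_{ij}x_{ij}R_{ij}$ for matrices. Logarithms are natural, and $c,C$ denote positive universal constants. For a convex function $H$ with one-sided directional derivative $H'$, we set
$$D_H(z',z)=H(z')-H(z)-H'(z;z'-z).$$

## 2. Φ-regret as an approachability problem

We describe the game, its oracle, and the seminorm in which regularizers will be measured.

### 2.1. Model

At time $t=1,\dots,T$:

- the Decision Maker chooses $a_t\in\Delta_d$;
- the Environment, which may know $a_t$, chooses and reveals $v_t\in[0,1]^d$.

The vector payoff is the matrix $r(a,v)=(a_i(v_j-v_i))_{ij}$. We write $r_t=r(a_t,v_t)$ and $R_t=\sum_{s\le t}r_s$. As in [6, 14, 19, 20, 25], regret is computed from the mixed actions, and no pure action is drawn.

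We identify a map $\varphi:[d]\to[d]$ with the matrix $(\mathbb 1_{\varphi(i)=j})_{ij}$. The regret against $\varphi$ is then
$$\langle\varphi,R_T\rangle=\sum_{t=1}^T\sum_{i=1}^d a_{ti}\,(v_{t\varphi(i)}-v_{ti}).$$
More generally, let Φ be a finite nonempty set of nonnegative $d\times d$ matrices, and let $\mathcal X$ be its convex hull. The *minimax regret* is
$$V_T(\Phi)=\inf_{\text{algorithms}}\ \sup_{v_1,\dots,v_T}\ \max_{x\in\mathcal X}\ \langle x,R_T\rangle .$$
In the terms of [18], the target is the polar cone of the generator $\mathcal X$, and the quantity to minimize is the support function of $\mathcal X$. Our lower bounds hold in expectation against an oblivious Environment, so they also apply to randomized algorithms.

### 2.2. Invariant measures

For a real matrix $x$, define $(L_xv)_i=\sum_jx_{ij}(v_j-v_i)$, so that $\langle x,r(a,v)\rangle=\langle a,L_xv\rangle$. If $x\ge0$, then $L_x$ generates the continuous-time Markov chain with jump rates $x_{ij}$. This chain has an *invariant measure*, that is, some $a\in\Delta_d$ with
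$$\sum_l a_lx_{li}=a_i\sum_jx_{ij},\qquad i\in[d].\tag{1}$$
Equation (1) says that $\langle x,r(a,v)\rangle=0$ for all $v$. Invariant measures therefore provide the oracle in Blackwell's condition.

**Definition 2.1.** A nonnegative matrix is *connected* if some action can be reached from every action along positive entries. A family Φ is connected if the sum of its elements is.

If Φ is connected, so is every point of the relative interior $\operatorname{ri}\mathcal X$.

We use the following classical facts. A connected matrix $x$ has a unique invariant measure $\pi(x)$, and the range of $L_x$ is the hyperplane $\pi(x)^\perp$. By the Markov chain tree theorem [3], $\pi_i(x)$ is proportional to the sum, over spanning trees oriented towards $i$, of the product of the entries of $x$ on the tree. Hence there is a constant $C_d$ such that, for $\zeta\le1/2$,
$$|x'-x|\le\zeta x\ \text{ entrywise}\quad\Longrightarrow\quad\|\pi(x')-\pi(x)\|_1\le C_d\,\zeta.\tag{2}$$

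**Definition 2.2.** The *local seminorm* of a real matrix $\delta$ at a connected matrix $x$ is
$$\|\delta\|_x=\max_{v\in[0,1]^d}\langle\pi(x),L_\delta v\rangle=\tfrac12\max_{g\in[-1,1]^d}\langle\pi(x),L_\delta g\rangle .$$

It involves only the payoffs that can occur when the Decision Maker plays $\pi(x)$.

## 3. Optimality of FTRL algorithms

We define the algorithms, state their optimality, and construct the Environment that proves it.

### 3.1. Definition and analysis of the algorithm

It is convenient to allow auxiliary variables. Let $\mathcal Z$ be a convex set, and let $z\mapsto x(z)$ be a linear map that sends $\mathcal Z$ into the nonnegative matrices. Let $H$ be convex on $\mathcal Z$, and let $\eta>0$. At time $t$,
$$\begin{aligned}&\text{compute}&&z_t\in\arg\max_{z\in\mathcal Z}\ \{\eta\langle x(z),R_{t-1}\rangle-H(z)\},\\&\text{play}&&\text{an invariant measure }a_t\text{ of }x(z_t).\end{aligned}$$
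In all our uses, the maximum is attained and $H$ has finite directional derivatives.

**Lemma 3.1.** *Suppose that for all $t\le T$ and $z\in\mathcal Z$,*
$$\eta\langle x(z)-x(z_t),r_t\rangle-D_H(z,z_t)\le\kappa.\tag{3}$$
*Then $\eta\langle x(z),R_T\rangle\le H(z)-\min H+\kappa T$ for all $z\in\mathcal Z$.*

*Proof.* Let $F_t(z)=\eta\langle x(z),R_t\rangle-H(z)$. First-order optimality gives $F_{t-1}(z)\le F_{t-1}(z_t)-D_H(z,z_t)$. Add $\eta\langle x(z),r_t\rangle$ to both sides and use $\langle x(z_t),r_t\rangle=0$. This gives $\sup F_t\le\sup F_{t-1}+\kappa$. Finally, $\sup F_0=-\min H$. ∎

**Definition 3.2.** Let Φ be connected. A bounded convex function $h$ on $\operatorname{ri}\mathcal X$ is *admissible* if
$$D_h(x',x)\ge\tfrac12\min_{y\in[x,x']}\|x'-x\|_y^2,\qquad x,x'\in\operatorname{ri}\mathcal X .$$
We denote by $\Gamma(\Phi)$ the infimum of $\sup h-\inf h$ over admissible $h$.

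For smooth $h$, the condition reads $\nabla^2h(x)[\delta,\delta]\ge\|\delta\|_x^2$ for directions $\delta$ parallel to $\mathcal X$. A large multiple of the squared Euclidean norm is admissible, so $\Gamma(\Phi)$ is finite.

**Theorem 3.3.** *For every finite connected family Φ,*
$$\frac1{80}\sqrt{2\Gamma(\Phi)}\ \le\ \liminf_{T\to\infty}\frac{V_T(\Phi)}{\sqrt T}\ \le\ \limsup_{T\to\infty}\frac{V_T(\Phi)}{\sqrt T}\ \le\ \sqrt{2\Gamma(\Phi)},$$
*and the upper bound is obtained with FTRL algorithms.*

The proof is given in Section 3.3.

### 3.2. An equalizing Environment

Against centered noise alone, the Decision Maker can influence its Φ-regret by choosing which actions to use. We remove this influence by adding a small drift, which solves a Poisson equation.

**Definition 3.4.** A *plan* is a martingale of nonnegative matrices that starts from a fixed matrix and makes a bounded number of moves. Each move is determined by the past and is of one of two kinds.

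- A *jump* replaces the current matrix $x$ by a finitely valued random matrix with mean $x$.
- A *stage* with direction $\delta$ and gain $\gamma>0$ replaces $x$ by $x+\delta$ or $x-\delta$ with equal probabilities. Every $y\in[x-\delta,x+\delta]$ must be connected and satisfy $\|\delta\|_y\ge\gamma$.

We denote the final matrix by $x_{\rm end}$, and the sum of $\gamma^2$ over the stages performed by $S$.

For a point $y$ on the segment of a stage, choose $g\in[-1,1]^d$ with $\langle\pi(y),L_\delta g\rangle=2\|\delta\|_y$. Since the range of $L_y$ is $\pi(y)^\perp$, there is a vector $\psi$ with
$$L_y\psi+L_\delta g=2\|\delta\|_y\,\mathbf 1.\tag{4}$$
The rank of $L_y$ is constant on the segment, so its pseudo-inverse is continuous there. The vectors $\psi$ can thus be chosen uniformly bounded over the whole plan.

**Lemma 3.5.** *Fix a plan and $\sigma>0$. Let $T$ be so large that $\gamma\sqrt{2T/\sigma}\ge\max(1,\|\psi\|_\infty)$ throughout every stage. Then there is an oblivious random Environment, coupled with the plan, such that every algorithm satisfies*
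$$\mathbb E\langle x_{\rm end},R_T\rangle\ge\frac1{40}\sqrt{\frac T\sigma}\ \mathbb E\min(S,\sigma).$$

*Proof.* Put $\omega=\sqrt{2T/\sigma}$. The Environment runs the plan, and jumps take no time.

For a stage, let $b=\lceil\omega\gamma\rceil\le2\omega\gamma$. At each round of the stage, the Environment draws a uniform sign $\xi_t$, moves the current matrix from $y$ to $y+\xi_t\delta/b$, and plays
$$v_t=\tfrac12\mathbf 1+\tfrac14\left(\xi_tg+\psi/b\right)\in[0,1]^d,$$
with $g,\psi$ as in (4). The stage ends when the walk reaches $x\pm\delta$. Let $\tau$ be the total duration of the plan. If $\tau<T$, the remaining payoffs are zero. If $\tau>T$, the plan is completed after the game.

The current matrix is a bounded martingale, and $a_t$ is chosen before $\xi_t$. So, given the past and $a_t$, the conditional expectation of $\langle x_{\rm end},r_t\rangle$ in a round $t\le\tau$ equals
$$\big\langle a_t,\ \mathbb E_{\xi_t}L_{y+\xi_t\delta/b}\,v_t\big\rangle=\frac1{4b}\langle a_t,L_y\psi+L_\delta g\rangle=\frac{\|\delta\|_y}{2b}\ge\frac1{4\omega}.$$
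This holds whatever $a_t$ is. Hence $\mathbb E\langle x_{\rm end},R_T\rangle\ge\mathbb E\min(\tau,T)/(4\omega)$.

The exit time of a simple random walk from $(-b,b)$ has mean $b^2$ and second moment at most $5b^4/3$. By symmetry, it is independent of the exit side. Conditionally on the outcomes of all moves, $\tau$ therefore has mean $\mu=\sum b^2\ge\omega^2S$ and second moment at most $5\mu^2/3$. By the Paley–Zygmund inequality, $\tau\ge\mu/2$ with conditional probability at least $3/20$. Thus
$$\mathbb E\min(\tau,T)\ge\frac{3T}{20\sigma}\,\mathbb E\min(S,\sigma),$$
and the result follows from $3/(80\sqrt2)\ge1/40$. ∎

### 3.3. Proof of Theorem 3.3

*Upper bound.* Let $h$ be admissible and let $\eta\le1/2$. Let $\mathcal Z$ be the set of positive probability vectors $p$ on Φ, and put
$$x(p)=\sum_{\varphi\in\Phi}p_\varphi\,\varphi,\qquad H(p)=h(x(p))-B\eta\sum_{\varphi\in\Phi}\log p_\varphi,$$
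where $B$ is chosen below. The barrier ensures that the maxima are attained in $\mathcal Z$.

We check (3) at $p=z_t$. Let $p'\in\mathcal Z$ and $\zeta=\max_\varphi|p'_\varphi/p_\varphi-1|$, and suppose first that $\zeta\le1/2$. The matrix $\delta=x(p')-x(p)$ satisfies $|\delta|\le\zeta x(p)$. Let $m$ be the minimum of $\|\delta\|_y$ over $y\in[x(p),x(p')]$. Applying (2) at a minimizer gives
$$\langle\delta,r_t\rangle=\langle\pi(x(p)),L_\delta v_t\rangle\le m+C_\Phi\zeta^2,$$
where $C_\Phi$ depends only on Φ.

Since $s-\log(1+s)\ge s^2/3$ for $|s|\le1/2$, we also have $D_H(p',p)\ge m^2/2+B\eta\zeta^2/3$. With $B=3(C_\Phi+1)$, the left side of (3) is at most
$$\eta m-m^2/2-\eta\zeta^2\le\eta^2/2-\eta\zeta^2 .$$
This is nonpositive at $\zeta=1/2$. The left side of (3) is concave along rays from $p$ and vanishes at $p$, so it remains nonpositive for $\zeta>1/2$. Thus (3) holds with $\kappa=\eta^2/2$.

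Apply Lemma 3.1 to each element of Φ, mixed with weight $1/T$ of the uniform distribution. We obtain
$$V_T(\Phi)\le\frac{\sup h-\inf h}{\eta}+\frac{\eta T}2+O(\log T),$$
where the last term depends only on Φ. Optimizing over $\eta$ and $h$ gives the upper bound.

*Lower bound.* For $x\in\operatorname{ri}\mathcal X$, let $W_n(x)$ be the supremum of $\mathbb ES$ over plans that start at $x$, stay in $\operatorname{ri}\mathcal X$, and make at most $n$ moves. Gains are bounded, so $\sigma=\sup W_n$ is finite.

Consider such a plan, with gains $\gamma_1,\gamma_2,\dots$, where jumps have gain zero. Before any move, the conditional expectation of the remaining part of $S$ is at most $\sigma$. Therefore
$$\mathbb ES^2\le2\,\mathbb E\sum_l\gamma_l^2\sum_{l'\ge l}\gamma_{l'}^2\le2\sigma\,\mathbb ES .$$
If $\sigma>0$, it follows that $\mathbb E\min(S,\sigma)\ge\mathbb E[S-S^2/(4\sigma)]\ge\mathbb ES/2$. Applying Lemma 3.5 to plans with $\mathbb ES$ close to $\sigma$ gives
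$$\liminf V_T/\sqrt T\ge\sqrt\sigma/80 .$$
This also holds when $\sigma=0$, because $V_T\ge0$. Consequently $W=\sup_nW_n$ is bounded, by the upper bound above, and $\liminf V_T/\sqrt T\ge\sqrt{\sup W}/80$.

It remains to show that $h=-W/2$ is admissible, since then $\sup W\ge2\Gamma(\Phi)$. Concatenating plans gives, whenever $x\pm\delta\in\operatorname{ri}\mathcal X$,
$$W(x)\ge\min_{y\in[x-\delta,x+\delta]}\|\delta\|_y^2+\frac{W(x+\delta)+W(x-\delta)}2 .$$
So $h$ is bounded and midpoint convex, hence convex and continuous.

Now fix $x,x'$ and let $m=\min_{y\in[x,x']}\|x'-x\|_y$. By the same inequality, the function
$$\theta\mapsto h(x+\theta(x'-x))-m^2\theta^2/2$$
is midpoint convex on $[0,1]$, hence convex. This gives $D_h(x',x)\ge m^2/2$. ∎

## 4. Deviations with few destinations

Theorem 3.3 says that a regularizer needs curvature only where the invariant measure requires it. We now build explicit regularizers on this principle and obtain bounds for every horizon.

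### 4.1. Problem statement

**Definition 4.1.** The *destinations* of a map $\varphi$ are the actions $\varphi(i)$ with $\varphi(i)\ne i$. Their number is denoted by $k(\varphi)$, and $\Phi_k=\{\varphi:k(\varphi)\le k\}$.

The $\Phi_d$-regret is the swap regret. The $\Phi_1$-regret is $\max_j\sum_i(R_T)_{ij}^+$, the criterion described in the introduction.

An analysis with a fixed norm, as in [18], cannot give less than order $\sqrt{dT}$ for $\Phi_1$ when $T\ge d$. Indeed, it also bounds the regret of online linear optimization over $\operatorname{conv}\Phi_1$ against arbitrary payoffs $r(a,v)$. Take $\lfloor T/(d-1)\rfloor$ payoffs $\pm r(e_i,e_1)$ with random signs for each $i\ge2$, where $e_i$ is the $i$-th basis vector. Every algorithm earns zero in expectation, while the best map in $\Phi_1$ earns order $\sqrt{dT}$.

### 4.2. A regularizer that couples rows and columns

By (1), the flow out of action $i$ equals the flow into it, which is limited by column $i$ of $x$. Row $i$ therefore needs little regularization unless $i$ is itself a likely destination. We weight each row by a variable $u_i$ that also controls column $i$. The next lemma does this while preserving convexity.

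**Lemma 4.2.** *Let $u_1,\dots,u_d$ be positive coordinates of $z$, and let $Z_1,\dots,Z_d$ be positive, concave, differentiable functions of $z$. Then $H(z)=\sum_iu_i\log(u_i/Z_i(z))$ is convex, and*
$$D_H(z',z)\ge\sum_i\frac{u_i}{Z_i(z)}\,D_{-Z_i}(z',z).$$

*Proof.* The function $(u,Z)\mapsto u\log(u/Z)$ is jointly convex, with derivative $-u/Z$ in $Z$. Write its tangent inequality at $(u_i,Z_i(z))$, and substitute
$$Z_i(z')-Z_i(z)=\langle\nabla Z_i(z),z'-z\rangle-D_{-Z_i}(z',z).$$
Summing over $i$ gives the bound. Its right side is nonnegative, so $H$ is convex. ∎

We also need two scalar inequalities. The first is the refined Young inequality of [17].

**Lemma 4.3.** *Let $\rho,\rho'>0$.*

1. *If $q\in[1/2,1]$, then $q\rho+(1-q)\rho'-\rho^q\rho'^{\,1-q}\ge(1-q)(\sqrt\rho-\sqrt{\rho'})^2$.*
2. *If $\beta>0$ and $0\le\alpha\le\beta/2$, then $\alpha(s^2+2|s|)-\beta s^2\le2\alpha^2/\beta$ for all real $s$.*

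*Proof.* The first statement rearranges to $(2q-1)\rho+2(1-q)\sqrt{\rho\rho'}\ge\rho^q\rho'^{\,1-q}$, a weighted arithmetic–geometric mean inequality. In the second, the left side is at most $2\alpha|s|-\beta s^2/2$. ∎

### 4.3. An algorithm for all deviations at once

Set
$$\Lambda=2+\log d,\qquad q=1-\frac1\Lambda,\qquad M=\frac{\sqrt T}\Lambda,\qquad\eta=\frac1{2e\sqrt T}.$$
If $T<\Lambda^2$, the algorithm plays arbitrarily. Otherwise, let $\mathcal Z$ be the set of pairs $(x,u)$ with $u\in\Delta_d$ such that, for all $i$ and $j$,
$$u_j\ge\frac1{2d},\qquad x_{ii}=u_i,\qquad\frac{u_j}T\le x_{ij}\le Mu_j,\qquad\sum_j\frac{x_{ij}^2}{u_j}\le2 .$$
This set is nonempty, convex and compact. We run the algorithm of Section 3.1 with
$$H(x,u)=\sum_{i=1}^du_i\log\frac{u_i}{\sum_jx_{ij}^q}.$$

**Theorem 4.4.** *Against any Environment, the matrix $R=R_T$ satisfies*
$$\max_{u\in\Delta_d}\ \sum_{i=1}^d\Big(\sum_{j=1}^du_j\,(R_{ij}^+)^2\Big)^{1/2}\le12\,(2+\log d)\sqrt T.\tag{5}$$
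*In particular, for every map $\varphi:[d]\to[d]$,*
$$\langle\varphi,R_T\rangle\le12\,(2+\log d)\sqrt{k(\varphi)\,T}.\tag{6}$$

*Proof.* Inequality (6) follows from (5) by taking $u$ uniform on the destinations of $\varphi$.

Let $N_i=\sum_ta_{ti}$. Then $|R_{ij}|\le N_i$ and $\sum_iN_i=T$, so the left side of (5) is at most $T$. We may therefore assume $T\ge\Lambda^2$. Write $w_i=\sum_jx_{ij}$ and $Z_i=\sum_jx_{ij}^q$.

*Range of the regularizer.* Since $Z_i\ge u_i^q\ge u_i$, we have $H\le0$. The Cauchy–Schwarz inequality gives $w_i\le\sqrt2$, so $Z_i\le d^{1/\Lambda}w_i^q\le4$. By Jensen's inequality,
$$H\ge-\log\sum_iZ_i\ge-\Lambda .$$

*Flows.* Fix a round. Write $(x,u)=z_t$, $a=a_t$, $f_i=a_iw_i$ and $P_{ij}=x_{ij}/w_i$. By (1), the vector $f$ is a convex combination of the rows of $x$. It inherits their constraints:
$$f_i\le Mu_i,\qquad\sum_i\frac{f_i^2}{u_i}\le2.\tag{7}$$

*Stability.* Let $z'=(x',u')\in\mathcal Z$, and put $\rho_{ij}=x'_{ij}/x_{ij}$ and $s_{ij}=\sqrt{\rho_{ij}}-1$. By Lemma 4.3(1),
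$$D_{-Z_i}(z',z_t)=\sum_jx_{ij}^q\big(q\rho_{ij}+1-q-\rho_{ij}^q\big)\ge\frac1\Lambda\sum_jx_{ij}^q\,s_{ij}^2 .$$
Moreover,
$$\frac{x_{ij}^q}{Z_i}=\frac{P_{ij}^q}{\sum_lP_{il}^q}\ge\frac{P_{ij}}{d^{1/\Lambda}}\ge\frac{P_{ij}}e .$$
Lemma 4.2 now gives
$$D_H(z',z_t)\ge\sum_{ij}\beta_{ij}s_{ij}^2,\qquad\beta_{ij}=\frac{u_iP_{ij}}{e\Lambda}.$$
On the other hand, $|\rho_{ij}-1|\le s_{ij}^2+2|s_{ij}|$, so
$$\eta\langle x'-x,r_t\rangle\le\sum_{ij}\alpha_{ij}\,(s_{ij}^2+2|s_{ij}|),\qquad\alpha_{ij}=\eta f_iP_{ij}.$$
By (7) and $\eta M=1/(2e\Lambda)$, we have $\alpha_{ij}\le\beta_{ij}/2$. By Lemma 4.3(2), the left side of (3) is at most
$$\sum_{ij}\frac{2\alpha_{ij}^2}{\beta_{ij}}=2e\Lambda\eta^2\sum_i\frac{f_i^2}{u_i}\le4e\Lambda\eta^2 .$$
Lemma 3.1 yields
$$\langle x,R\rangle\le\frac\Lambda\eta+4e\Lambda\eta T=(2e+2)\Lambda\sqrt T\qquad\text{for all }(x,u)\in\mathcal Z.\tag{8}$$

*Choice of the comparator.* Let $u\in\Delta_d$ have all coordinates at least $1/(2d)$, and let $n_i$ be the $i$-th summand in (5). Put $y_{ij}=R_{ij}^+/n_i$, with $y_{ij}=0$ if $n_i=0$. Then $\sum_ju_jy_{ij}^2\le1$. Define
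$$x_{ii}=u_i,\qquad x_{ij}=u_j\min\{M,\max(y_{ij},1/T)\}\quad(j\ne i).$$
Since $x_{ij}^2/u_j\le u_j(y_{ij}^2+1)$, we have $(x,u)\in\mathcal Z$.

The negative entries of $R$ contribute at least $-1$ to $\langle x,R\rangle$. Because $\min(y,M)\ge y-y^2/(4M)$, the positive entries of row $i$ contribute at least $n_i-N_i/(4M)$. With (8), this gives
$$\sum_in_i\le(2e+2)\Lambda\sqrt T+\frac T{4M}+1\le8\Lambda\sqrt T .$$
For an arbitrary $u\in\Delta_d$, apply this to the average of $u$ and the uniform distribution. That costs a factor $\sqrt2$, and $8\sqrt2\le12$. ∎

**Remark 4.5 (Computation).** Each round solves the linear system (1) and a convex program with $O(d^2)$ variables and constraints. All coordinates are at least $1/(2dT)$, so the first two derivatives of $H$ are polynomially bounded. An error in the first-order optimality condition is simply added to $\kappa$. The algorithm can therefore be run in time polynomial in $d$ and $T$. The left side of (5) is subadditive in $R$, so the doubling trick removes the need to know $T$.

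**Remark 4.6 (Consequences).** The same algorithm has the following guarantees.

- *Swap regret.* Suppose that in hindsight some set $J$ of $k$ actions satisfies $\max_{j\in J}v_j\ge\max_jv_j-\varepsilon$ for all $v\in\operatorname{conv}\{v_1,\dots,v_T\}$. Then $\max_jR_{ij}\le\max_{j\in J}R_{ij}+\varepsilon N_i$. The full swap regret is thus at most $\varepsilon T+12\Lambda\sqrt{kT}$, without knowledge of $J$, $k$ or $\varepsilon$.
- *Randomized deviations.* By (5) and the Cauchy–Schwarz inequality, every stochastic matrix $Q$ satisfies $\langle Q,R_T\rangle\le12\Lambda\sqrt{\chi T}$, where $\chi=\inf_{u\in\Delta_d}\max_i\sum_{j\ne i}Q_{ij}^2/u_j$.
- *Equilibria.* Let every player of a finite game use the algorithm on their expected payoffs. Then $O(k\log^2d/\varepsilon^2)$ rounds suffice for the average of the joint distributions to be $\varepsilon$-stable against all deviations with $k$ destinations.

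### 4.4. Minimax rates

A family of maps is *symmetric* if it is invariant under relabeling of the actions. It is *hereditary* if it is stable under replacing a map by the identity on any subset of the actions. The internal and swap families have both properties, as do $\Phi_k$ and the family of maps that move at most $k$ actions. Write $k(\Phi)=\max_{\varphi\in\Phi}k(\varphi)$.

**Theorem 4.7.** *The following upper bounds hold for all $T$, and the lower bounds hold for $T\ge Cd^3$.*

1. *For $1\le k\le d$,*
$$c\sqrt{kT\log(ed/k)}\le V_T(\Phi_k)\le55\sqrt{kT\,(2+\log k)\log(ed/k)}.$$
*In particular, $V_T(\Phi_1)=\Theta(\sqrt{T\log d})$.*
2. *For every symmetric hereditary family Φ,*
$$c\sqrt{k(\Phi)T}\le V_T(\Phi)\le12(2+\log d)\sqrt{k(\Phi)T}.$$
3. *The logarithmic factor in (6) is optimal. There is an Environment against which every algorithm satisfies*
$$\mathbb E\max_{\varphi\ne\mathrm{id}}\frac{\langle\varphi,R_T\rangle^+}{\sqrt{k(\varphi)}}\ge c\sqrt T\log d .$$

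The upper bound in part 2 is (6). The other statements are proved in Appendices A and B.

**Remark 4.8.** By part 3, no algorithm has regret $O(\sqrt{k(\varphi)T\log d})$ for all $\varphi$, although this bound is attainable for $k=1$ and for $k=d$ separately.

Several points remain unsettled here. Parts 1 and 2 leave logarithmic gaps. For families without symmetry, our characterization is variational and asymptotic in $T$. We make no claim for regret computed from sampled actions against an adaptive Environment, which is a harder model [5, 16].

## Appendix A. An algorithm for a known number of destinations

We prove the upper bound in Theorem 4.7(1). In this appendix, set
$$\Lambda=2+\log k,\quad q=1-\frac1\Lambda,\quad\ell=\log\frac{ed}k,\quad\eta=\frac13\sqrt{\frac{k\ell}{\Lambda T}},\quad\varepsilon=28\Lambda\eta .$$
If $\varepsilon>1$, the claimed bound exceeds $T$, so assume $\varepsilon\le1$. Let $\mathcal Z$ be the set of pairs $(x,y)$ with
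$$\sum_jy_j=2k,\qquad\frac kd\le y_j\le2,\qquad\frac\varepsilon d\le x_{ij}\le y_j,\qquad w_i:=\sum_jx_{ij}\le2 .$$
We use the regularizer
$$H(x,y)=\sum_iy_i\log\frac{y_i}{Z_i}+\sum_jy_j\log y_j,\qquad Z_i=1+\sum_jx_{ij}^q\,y_j^{1-q}.$$
Each $Z_i$ is concave, and Hölder's inequality gives $1\le Z_i\le1+2k^{1/\Lambda}\le7$. The range of $H$ is therefore at most $4k\log(2d/k)+2k\log7\le8k\ell$.

Fix $z_t=(x,y)$ and $a=a_t$. By (1), the flows $f_i=a_iw_i$ satisfy
$$\varepsilon a_i\le f_i\le y_i,\qquad\sum_if_i\le2.\tag{9}$$
For $z'=(x',y')\in\mathcal Z$, put
$$\rho_{ij}=\frac{x'_{ij}}{x_{ij}},\quad\rho'_j=\frac{y'_j}{y_j},\quad s_{ij}=\sqrt{\rho_{ij}}-\sqrt{\rho'_j},\quad s'_j=\sqrt{\rho'_j}-1 .$$
We have $x_{ij}^qy_j^{1-q}\ge x_{ij}$ and $\rho\log\rho-\rho+1\ge(\sqrt\rho-1)^2$. Together with Lemmas 4.2 and 4.3(1), these give
$$D_H(z',z_t)\ge\sum_{ij}\frac{y_ix_{ij}}{7\Lambda}\,s_{ij}^2+\sum_jy_j\,s_j'^{\,2}.$$
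Since $\sqrt{\rho_{ij}}-1=s_{ij}+s'_j$ and $\sum_ia_ix_{ij}=f_j$, we also have
$$\eta\langle x'-x,r_t\rangle\le\sum_{ij}2\eta a_ix_{ij}\,(s_{ij}^2+2|s_{ij}|)+\sum_j2\eta f_j\,(s_j'^{\,2}+2|s'_j|).$$
By (9), the choice of $\varepsilon$, and $\eta\le1/4$, Lemma 4.3(2) applies to every term. The left side of (3) is thus at most
$$56\Lambda\eta^2\sum_i\frac{a_if_i}{y_i}+8\eta^2\sum_j\frac{f_j^2}{y_j}\le56\Lambda\eta^2+16\eta^2\le64\Lambda\eta^2 .$$

Let $\varphi\in\Phi_k$ have its destinations in a set $J$ of size $k$. Take
$$y_j=\mathbb 1_{j\in J}+\frac kd,\qquad x_{ij}=\mathbb 1_{\varphi(i)=j\ne i}+\frac\varepsilon d .$$
Then $(x,y)\in\mathcal Z$, and Lemma 3.1 gives
$$\langle\varphi,R_T\rangle\le\langle x,R_T\rangle+\varepsilon T\le\frac{8k\ell}\eta+92\Lambda\eta T\le55\sqrt{k\ell\Lambda T}.\qquad∎$$

## Appendix B. Proofs of the lower bounds

We apply Lemma 3.5 to plans in which all stages have the same gain $\gamma$. Suppose the number of stages is at most $N$ and has mean at least $N/4$. Taking $\sigma=N\gamma^2$ gives
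$$\mathbb E\langle x_{\rm end},R_T\rangle\ge\frac{\gamma\sqrt{NT}}{160}\qquad\text{whenever }2T\ge N\max(1,\|\psi\|_\infty)^2.\tag{10}$$

### B.1. Two building blocks

*Steering the invariant measure.* Arrange some of the actions in a complete binary tree with root $o$ and $K=2^n$ leaves. Leaves have height $0$.

Let $\epsilon_l=1/(4l^2)$, so that $\sum_l\epsilon_l<1/2$. Given positive rates $A_l$, a node at height $l\ge1$ initially has rate $A_l$ to its left child and rate $A_l\epsilon_l$ to its right child. In addition, every action has a *reset* to $o$ at a rate $\lambda\in(0,1]$ such that
$$\lambda\sum_{l=1}^n\frac1{A_l\epsilon_l}\le\frac14.\tag{11}$$
All entries not mentioned are zero. The plan *visits* the root, where a visit to a node at height $l\ge1$ is defined as follows.

1. Visit the left child.
2. By a jump, set the left rate to $A_l/\epsilon_l$ with probability $\epsilon_l$, and to $0$ otherwise.
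3. If the rate was set to $0$, visit the right child.

Visits to leaves are specified below. Each leaf is visited with probability at least $1/2$.

The resets make every matrix $x$ of the plan connected. Let $x^0$ be $x$ without its resets. Then $\pi(x)$ is the law of the chain with rates $x^0$, started at $o$ and stopped by an independent exponential clock of rate $\lambda$.

While a leaf is being visited, this chain reaches it before the clock rings with probability at least
$$1-\sum_{l=1}^n\Big(\epsilon_l+\frac\lambda{A_l\epsilon_l}\Big)\ge\frac14.\tag{12}$$
Indeed, the $l$-th term bounds the probability of a wrong turn or a ring at height $l$.

The vector $\psi=(\lambda I-L_{x^0})^{-1}L_\delta g$ satisfies $L_x\psi+L_\delta g=\lambda\psi_o\mathbf 1$. Pairing with $\pi(x)$ shows that it solves (4). Moreover, $\|\psi\|_\infty\le\|L_\delta g\|_\infty/\lambda$.

*Resolving a cube.* Identify a set $B$ of $2^m$ actions with $\{\pm1\}^m$. Suppose that every row in a set $U$ contains a summand $wp$, where $w>0$ and $p$ is uniform on $B$. We turn $p$ into a point mass in $m$ stages.

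Before each stage, $p$ is uniform on a subcube whose first bits are fixed. Let $g_j$ be the next bit of $j$, with $g_j=0$ outside $B$. The direction of the stage is $\delta_{ij}=wp_jg_j$ for $i\in U$, and zero in the other rows. Then $L_\delta g=w\mathbb 1_U$, so at every point $y$ of the stage,
$$\|\delta\|_y\ge\frac w2\sum_{i\in U}\pi_i(y).\tag{13}$$
Each row of $\delta$ has $\ell_1$ norm at most $w$, so $\|\psi\|_\infty\le2w/\lambda$.

### B.2. Proof of Theorem 4.7(1) and (2)

Take $A_l=\epsilon_l$ and $\lambda=c_0/d$. Since $2^n\le d$, condition (11) holds for a small universal constant $c_0\le1$. All rates in the tree stay in $[0,1]$.

Enlarge each leaf to its own cube $B$ of $2^m$ actions. This requires $K2^m+K-1\le d$. Give every row of $B$ the summand $p$, uniform on $B$. A visit to the leaf resolves this cube, with $U=B$ and $w=1$.

Without resets, the chain cannot leave $B$. By (12) and (13), we may take $\gamma=1/8$. Here $N=Km\le d$ and $\|\psi\|_\infty\le Cd$, so (10) gives
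$$\mathbb E\langle x_{\rm end},R_T\rangle\ge c\sqrt{KmT}\qquad\text{for }T\ge Cd^3.\tag{14}$$

*Part 1.* Split $x_{\rm end}$ into four pieces: cubes, left edges, right edges and resets. Off the diagonal, each piece is a convex combination of maps in $\Phi_K$. For the cubes, draw one destination per cube and send the whole cube there. For the edges, keep each edge with probability equal to its rate. For the resets, use the constant map to $o$ with probability $\lambda$. Hence
$$\langle x_{\rm end},R_T\rangle\le4\max_{\varphi\in\Phi_K}\langle\varphi,R_T\rangle .$$
Let $K$ be the largest power of two not exceeding $\max\{1,\min(k,d/4)\}$, and take $m$ as large as possible. Then $k/8\le K\le k$ and $m\ge c\log(ed/k)$. The result follows from (14).

*Part 2.* We may assume $k=k(\Phi)\ge1$. Take a map in Φ with $k$ destinations, and keep one arrow $i\to\varphi(i)\ne i$ for each destination. These arrows form disjoint paths and cycles, so at least $\lceil k/3\rceil$ of them are vertex-disjoint. By heredity and symmetry, Φ contains every map made of at most $\lceil k/3\rceil$ vertex-disjoint arrows.

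Take $m=1$, and let $K$ be the largest power of two not exceeding $\max(1,k/3)$. Then $3K-1\le d$ and $K\ge k/6$. Split $x_{\rm end}$ into six pieces:

- the cubes, which are $K$ disjoint pairs;
- the tree edges, divided into four classes by side and by parity of height;
- the resets, whose total weight is at most $\lambda d\le1$.

Off the diagonal, each piece is a convex combination of maps made of at most $K$ vertex-disjoint arrows. Thus $\langle x_{\rm end},R_T\rangle\le6\max_{\varphi\in\Phi}\langle\varphi,R_T\rangle$, and (14) applies. ∎

### B.3. Proof of Theorem 4.7(3)

For $d<64$, use part 1 with $k=1$. Otherwise, let $m\ge1$ be the largest integer with $2^{4m+2}\le d$, and take $n=4m$ and $A_l=2^{l/4}$. Condition (11) now holds with a universal constant $\lambda$.

Use a single cube $B$ of $2^m$ actions, disjoint from the tree. Apart from its reset, the row of each leaf is $\sum_{\nu=1}^m2^\nu p^{(\nu)}$, where each $p^{(\nu)}$ is initially uniform on $B$. A visit to the leaf does the following for $\nu=m,m-1,\dots,1$.

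1. Resolve the summand $2^\nu p^{(\nu)}$, with $U$ consisting of this leaf alone.
2. Make a jump. With probability $1/(2m)$, multiply this summand by $2m$ and end the visit. Otherwise set the summand to zero.

There are at most $N=Km^2$ stages, and each is performed with probability at least $1/4$.

While summand $\nu$ is being resolved, the total exit rate of the leaf, including the clock, is at most $2^{\nu+1}$. By (12), the leaf has invariant mass at least $\lambda2^{-\nu-3}$. By (13), we may take $\gamma=\lambda/16$. Since $\|\psi\|_\infty\le C2^m$, inequality (10) gives
$$\mathbb E\langle x_{\rm end},R_T\rangle\ge c\,m\sqrt{KT}\qquad\text{for }T\ge Cd^3.\tag{15}$$

Let $Y=\max_{\varphi\ne\mathrm{id}}\langle\varphi,R_T\rangle^+/\sqrt{k(\varphi)}$. Consider a nonnegative matrix with row sums at most $w$ and at most $k$ nonzero columns. Off the diagonal, it is $w$ times a convex combination of maps in $\Phi_k$. Its inner product with $R_T$ is therefore at most $w\sqrt k\,Y$.

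Apply this separately to the tree edges at each height, to the entries from the leaves to $B$, and to the resets. Since $\sqrt K=2^{2m}$, we get
$$\langle x_{\rm end},R_T\rangle\le Y\Big(\sum_{l=1}^n8l^2\,2^{l/4}\sqrt{2^{1-l}K}+4m\,2^m\,2^{m/2}+1\Big)\le C\sqrt K\,Y .$$
Together with (15), this gives $\mathbb EY\ge c\,m\sqrt T$. Since $m\ge c\log d$, the result follows. ∎
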